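\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\han}{\mathrm{han}}
\newcommand{\esh}{\mathrm{esh}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TT}{\mathcal T}
\newcommand{\Sym}{\mathcal S}

\title{Handelman's hierarchy versus exact subgraph constraints\\ for the maximum stable set and maximum cut problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Handelman's linear programming bound of a constant order $t$ can be much stronger than the semidefinite relaxation tightened by all valid inequalities supported on a constant fraction of the nodes. For the maximum stable set problem and large $t$, the ratio between the two bounds can be $\Omega(t^{1/17})$ when this fraction is $1/t$, and it never exceeds $t$. For the maximum cut problem, Laurent and Sun stated that the Handelman bound of order $t$ equals the bound given by all valid inequalities on $t$ nodes. This holds for $2\le t\le4$, but we show that it fails for every $t\ge5$. There are arbitrarily large unweighted graphs on which order $5$ is exact, while the semidefinite relaxation with all inequalities on a small constant fraction of the nodes is off by a constant factor. For large constant orders we determine the worst case in two settings. For weights with a positive semidefinite Laplacian the ratio tends to $\pi/2$. For nonnegative weights of total $1$, a semidefinite bound of at least $\frac12+\varepsilon$ with all inequalities on an $\varepsilon^2$ fraction of the nodes is compatible with a Handelman bound of order $\lfloor\varepsilon^{-2}\rfloor$ equal to $\frac12+(1+o(1))\varepsilon/(2\ln(1/\varepsilon))$ as $\varepsilon\to0$. This is optimal, including the constant.
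\end{abstract}

\section{Introduction}

This paper compares two ways of using small subproblems to bound the maximum of a quadratic polynomial on the Boolean hypercube. The first is the hierarchy of linear programs based on Handelman's theorem \cite{Han88}. It was studied for the maximum stable set and maximum cut problems by Park and Hong \cite{PH11,PH13} and by Laurent and Sun \cite{LS14}. The second keeps the usual matrix variable and adds every valid inequality that involves few nodes. Combined with a semidefinite constraint, it is the exact subgraph hierarchy of Adams, Anjos, Rendl and Wiegele \cite{AARW15}, which has been used to compute bounds for both problems \cite{GR20}.

Both approaches ask for a probability distribution on the solutions of each small subproblem. The first requires these distributions to agree where the subproblems overlap. The second only requires their moments of degree at most two to agree. Since the objective is quadratic, one might expect this distinction to matter little, and for the maximum cut problem it is stated in \cite{LS14} that it does not matter at all. We show that agreement on sets of constant size can be worth more than exactness on sets of linear size, and we measure by how much.

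We begin by defining the two hierarchies and recalling what is known about them.

\subsection{The Handelman hierarchy}

Let $H_t$ be the cone of functions on the Boolean hypercube that are sums of nonnegative functions, each depending on at most $t$ variables. By \cite[Section 2.1]{LS14}, the Handelman bound of order $t$ for the maximum of a square-free polynomial $p$ is the least $\lambda$ with $\lambda-p\in H_t$. We use this description throughout, with $0/1$ or $\pm1$ variables, and we assume $t\ge2$.

The stability number of a graph $G=(V,E)$ is the maximum over $\{0,1\}^V$ of
$p_G(x)=\sum_{i\in V}x_i-\sum_{ij\in E}x_ix_j$, and we set
\[
\han^{(t)}(G)=\min\{\lambda:\lambda-p_G\in H_t\}.
\]
For real weights $w$ on the pairs of $V$ and a symmetric matrix $Y$, let
$c_w(Y)=\frac12\sum_{i<j}w_{ij}(1-Y_{ij})$. For $z\in\{\pm1\}^V$ write $c_w(z)=c_w(zz^\top)$. The maximum cut $\mc(w)$ is the maximum of $c_w(z)$, and we set
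\[
\han^{(t)}(w)=\min\{\lambda:\lambda-c_w\in H_t\}.
\]
For fixed $t$, both bounds are linear programs of polynomial size.

\subsection{The exact subgraph hierarchy}

\subsubsection*{Application to the maximum stable set problem.}
For $k\ge2$, the bound $\esh^{(k)}(G)$ of \emph{level} $k$ is the maximum of $\tr X$ over the symmetric matrices $X$ with the following two properties. First, $X\succeq \diag(X)\diag(X)^\top$. Second, for each set $S$ of at most $k$ nodes, the principal submatrix $X_S$ equals $\E\,\chi\chi^\top$, where $\chi$ is the characteristic vector of some random stable subset of $S$. This bound refines the Lov\'asz theta number. Gaar \cite[Section 2.4]{Gaa20} discusses its relation to other hierarchies and records Silvestri's result that it is dominated by the Lasserre hierarchy.

\subsubsection*{Application to the maximum cut problem.}
Let $P^{(k)}$ consist of the symmetric matrices $Y$ such that, for each set $S$ of at most $k$ nodes, $Y_S=\E\,zz^\top$ for some random $z\in\{\pm1\}^S$. Equivalently, $Y$ satisfies all valid inequalities of the cut polytope that are supported on at most $k$ nodes. Set
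\[
\loc^{(k)}(w)=\max\{c_w(Y):Y\in P^{(k)}\},\qquad
\esh^{(k)}(w)=\max\{c_w(Y):Y\in P^{(k)},\ Y\succeq0\}.
\]
Proposition 7 of \cite{LS14} asserts that
\begin{equation}\label{claim}
\han^{(t)}(w)=\loc^{(t)}(w)\qquad\text{for all weights }w,
\end{equation}
for every $t\ge2$. This would imply $\esh^{(t)}(w)\le\han^{(t)}(w)$.

Much is known about how such relaxations compare with the optimum. For nonnegative weights, the maximum cut is at least $0.878$ times the basic semidefinite bound \cite{GW95}. For weights with a positive semidefinite Laplacian, it is at least $2/\pi$ times that bound \cite{Nes98}. For nonnegative weights of total $1$, a semidefinite bound of $\frac12+\varepsilon$ guarantees a cut of weight $\frac12+\Omega(\varepsilon/\ln(1/\varepsilon))$ \cite{CW04}. This is tight \cite{KO09}, and the exact tradeoff was found in \cite{OW08}. Integrality gaps that survive local constraints are constructed in \cite{BM10,CMM09,KS09,RS09}. These works compare a relaxation with the maximum cut. We need more: instances on which the local constraints fail although a Handelman certificate of constant order succeeds.

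\subsection{Contribution of the paper}

In each of our constructions the level $k$ is arbitrary, the number of nodes is linear in $k$, and the Handelman order does not depend on $k$. For the stable set problem the gap grows polynomially with the order.

\begin{theorem}\label{thm:stable}
For every sufficiently large integer $t$ and every $k\ge2$, there is a graph $G$ with at most $kt$ nodes such that
\[
\esh^{(k)}(G)\ \ge\ \tfrac1{30}\,t^{1/17}\cdot\han^{(t)}(G).
\]
\end{theorem}

The ratio can never exceed $t$, because $\esh^{(k)}(G)\le|V|$ and $\han^{(t)}(G)\ge|V|/t$ by \cite[Proposition 4]{LS14}. For the maximum cut problem we first find the exact order at which \eqref{claim} breaks down.

\begin{theorem}\label{thm:five}
Identity \eqref{claim} holds for $t=2,3,4$ and fails for every $t\ge5$. Moreover, for every $k\ge2$ there are $0/1$ weights $w$ on at most $10^7k$ nodes such that
\[
\han^{(5)}(w)=\mc(w)>0\qquad\text{and}\qquad \esh^{(k)}(w)\ge(1+10^{-4})\,\mc(w).
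\]
\end{theorem}

The last step of the proof in \cite{LS14} identifies $P^{(t)}$ with a projection of the Sherali--Adams relaxation, and in general only one inclusion holds (see Example \ref{ex}). The applications given there for $t=2$ and $t=3$ are not affected.

Next we determine the largest possible gap in two settings. In both, the worst case against a Handelman bound of constant order is the same as the worst case of the basic semidefinite bound against the optimum.

\begin{theorem}\label{thm:psd}
For every $\gamma>0$ there is an integer $t$ with the following property. For every $k\ge2$ there are real weights $w$ on at most $kt$ nodes, with a positive semidefinite Laplacian, such that
\[
\esh^{(k)}(w)\ge1-\gamma\qquad\text{and}\qquad\han^{(t)}(w)\le\frac2\pi+\gamma .
\]
\end{theorem}

\begin{theorem}\label{thm:gain}
For every $\gamma>0$ there is an $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $t=\lfloor\varepsilon^{-2}\rfloor$ and $k\ge2$. Then there are nonnegative weights $w$ of total $1$ on at most $k/\varepsilon^2$ nodes such that
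\[
\esh^{(k)}(w)\ge\frac12+\varepsilon\qquad\text{and}\qquad
\han^{(t)}(w)\le\frac12+(1+\gamma)\frac{\varepsilon}{2\ln(1/\varepsilon)} .
\]
\end{theorem}

The constant $2/\pi$ is optimal by \cite{Nes98}, and the constant in Theorem \ref{thm:gain} is optimal by Proposition \ref{prop:gauss}(ii). One can also measure both bounds by their excess over half the total weight. Theorem \ref{thm:gain} with $\varepsilon=t^{-1/2}$ and Proposition \ref{prop:gauss}(iii) then show that their worst ratio on at most $kt$ nodes lies between $(1-o(1))\ln t$ and $(2+o(1))\ln t$, whatever the value of $k$.

Our proofs have two ingredients. The first is a sparse system of pigeons and holes. Every small set of pigeons can be accommodated, but the whole set cannot, and the counting argument that shows this is a sum of local inequalities. The second is an encoding in which the chosen accommodation does not affect any moment of degree two. We use three such encodings: secret sharing, random signs, and mutually unbiased Hadamard matrices.

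The paper is organized as follows. Section 2 gives the part of \eqref{claim} that remains true and constructs the system of pigeons and holes. Section 3 treats the stable set problem and Section 4 the maximum cut problem. Section 5 draws consequences for other hierarchies and states what is left open.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$. For a vector or a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\langle A,B\rangle=\tr(A^\top B)$. A Hadamard matrix of order $d$ is a $d\times d$ matrix $B$ with entries $\pm1$ and $B^\top B=dI$. The Laplacian $L_w$ has off-diagonal entries $-w_{ij}$ and zero row sums, so that $c_w(Y)=\frac14\langle L_w,Y\rangle$ when $Y$ has unit diagonal.

\section{Preliminaries}

\subsection{Consistent local distributions}

Let $\SA^{(t)}\subseteq P^{(t)}$ consist of the matrices for which the distributions $\mu_S$ on $\{\pm1\}^S$, $|S|\le t$, can be chosen \emph{consistently}: $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. This is a projection of the Sherali--Adams relaxation \cite{SA90,Lau03}. Consistent families correspond to the linear functionals on the span of $H_t$ that are nonnegative on $H_t$ and map $1$ to $1$. Hence linear programming duality gives
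\begin{equation}\label{dual}
\han^{(t)}(w)=\max\{c_w(Y):Y\in\SA^{(t)}\}\le\loc^{(t)}(w).
\end{equation}

\begin{proposition}\label{prop:four}
If $2\le t\le4$, then $\SA^{(t)}=P^{(t)}$.
\end{proposition}

\begin{proof}
Let $Y\in P^{(t)}$. For each set $S$ of size $\min\{t,|V|\}$, choose a distribution with second moments $Y_S$ and symmetrize it under $z\mapsto-z$. Two distinct such sets share at most three nodes. A symmetric distribution on at most three signs is determined by its second moments, so the marginals agree.
\end{proof}

For $t=5$ the fourth moments must agree too, and this is a real restriction.

\begin{example}\label{ex}
On the nodes $0,1,\dots,5$, let $Y$ have unit diagonal, $Y_{0i}=\frac12$, and $Y_{ij}=0$ for distinct $i,j\in[5]$. On $[5]$ this matrix is realized by independent uniform signs. On $\{0\}\cup I$, where $I\subseteq[5]$ and $|I|=4$, it is realized by letting exactly one uniformly chosen $z_i$ differ from $z_0$. So $Y\in P^{(5)}$. Every realization on $\{0\}\cup I$ has $\E(\sum_{i\in I}z_i-2z_0)^2=0$, which forces $\prod_{i\in I}z_i=-1$. These five products multiply to $1$, so they cannot all equal $-1$ at one point of $\{\pm1\}^5$. Thus $Y\notin\SA^{(5)}$.
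\end{example}

An approximate form of \eqref{claim} does hold for all $t$. It rests on the observation of Charikar, Makarychev and Makarychev \cite{CMM09} that Gaussian rounding is automatically consistent. We combine it with the rounding functions used in \cite{GW95,CW04,OW08} and include the short proof.

\begin{proposition}\label{prop:gauss}
Let $\omega=\sum_{i<j}w_{ij}$, and let $\beta$ be either $\loc^{(t)}(w)$ or $\esh^{(k)}(w)$ for some $k\ge2$.
\begin{itemize}
\item[(i)] If $w\ge0$, then $\han^{(t)}(w)\ge0.878\,\beta$.
\item[(ii)] If $w\ge0$, $\omega=1$ and $\beta\ge\frac12+\varepsilon$, then $\han^{(t)}(w)\ge\frac12+(1-o(1))\frac{\varepsilon}{2\ln(1/\varepsilon)}$ as $\varepsilon\to0$.
\item[(iii)] For all $w$, we have $\han^{(t)}(w)-\frac\omega2\ge\frac{(1-1/t)^2}{2\ln t+\pi/2}\,\big(\beta-\frac\omega2\big)$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\beta=c_w(Y)$ for a matrix $Y$ with unit diagonal and $Y_S\succeq0$ for all $|S|\le t$. Given any such matrix and a function $\phi:\R\to[-1,1]$, draw a centered Gaussian vector $g$ with covariance $Y_S$, and then independent signs $z_i$ with means $\phi(g_i)$. These distributions are consistent. They define a matrix $Y^\phi\in\SA^{(t)}$ with off-diagonal entries $\E\,\phi(g_i)\phi(g_j)$. For $\phi=\sgn$ these entries are $\frac2\pi\arcsin Y_{ij}$, which gives (i) as in \cite{GW95}.

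Now let $\phi(u)$ be $u/M$ truncated to $[-1,1]$. For a standard Gaussian $g$, write $\phi(g)=ag/M+R(g)$ with $\E\,gR(g)=0$. Integration by parts gives $a=\Pr(|g|\le M)\ge1-e^{-M^2/2}$. Moreover,
\[
\E R(g)^2\le\E(\phi(g)-g/M)^2\le M^{-2}e^{-M^2/2}.
\]
Since $\E[g_j\mid g_i]=Y_{ij}g_i$, the cross terms vanish, and for $i\ne j$ we get
\[
Y^\phi_{ij}=(a^2Y_{ij}+r_{ij})/M^2,\qquad |r_{ij}|\le e^{-M^2/2}.
\]
The choice $e^{-M^2/2}=\varepsilon/\ln(1/\varepsilon)$ gives (ii).

For (iii), choose $e^{-M^2/2}=1/t$. Let $Z$ have unit diagonal and off-diagonal entries $-\sin r_{ij}$. Its principal submatrices of order at most $t$ are diagonally dominant, so $Z^{\sgn}\in\SA^{(t)}$, and $Z^{\sgn}_{ij}=-\frac2\pi r_{ij}$. The convex combination of $Y^\phi$ and $Z^{\sgn}$ with coefficients proportional to $M^2$ and $\pi/2$ has off-diagonal entries $a^2Y_{ij}/(M^2+\pi/2)$. As $\beta\ge c_w(I)=\omega/2$, the claim follows.
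\end{proof}

We will also use the following way of building feasible matrices.

\begin{lemma}\label{lem:round}
Let $\Gamma\succeq0$. Assume that, for each $|S|\le k$, we have $\Gamma_S=\E\,XX^\top$ for some random $X\in[-1,1]^S$. Let $Y$ be obtained from $\Gamma$ by setting its diagonal entries to $1$. Then $Y\succeq\Gamma$ and $Y\in P^{(k)}$.
\end{lemma}

\begin{proof}
The first claim holds because $\Gamma_{ii}\le1$. For the second, draw $X$ and then independent signs $z_i$ with means $X_i$.
\end{proof}

\subsection{Pigeons and holes}

Take a set of $ND$ \emph{holes} and $J$ partitions of it, each into $N$ parts of size $D$. The $JN$ parts are called \emph{pigeons}, and those of the $j$th partition have \emph{type} $j$. Pigeons of different types count as different even if they are equal as sets. Each hole lies in exactly one pigeon of each type. The next lemma is the usual expansion property of random sparse systems.

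\begin{lemma}\label{lem:exp}
Let $J\ge2$, $D\ge3$, $k\ge1$ and $N=64JD^2k$. The partitions can be chosen so that, in any set of at most $k$ pigeons, each pigeon can be given $D-2$ of its holes, with no hole given twice.
\end{lemma}

\begin{proof}
Obtain the partitions from independent uniformly random orderings of the holes. Fix $s\le k$ pigeons and reveal their $Ds$ holes one at a time. Each is uniform among at least $ND/2$ holes, so it repeats an earlier one with conditional probability at most $2s/N$. Hence the probability that some $s$ pigeons have at least $2s$ repetitions is at most
\[
\binom{JN}{s}\binom{Ds}{2s}\Big(\frac{2s}{N}\Big)^{2s}
\le\Big(\frac{eJN}{s}\Big)^s\Big(\frac{eDs}{N}\Big)^{2s}
=\Big(\frac{e^3JD^2s}{N}\Big)^s\le3^{-s}.
\]
These numbers sum to less than $1$. So, for some choice of the partitions, any $s\le k$ pigeons cover at least $(D-2)s$ holes. Now apply Hall's theorem to $D-2$ copies of each pigeon.
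\end{proof}

\section{The two hierarchies for the maximum stable set problem}

In this section we prove Theorem \ref{thm:stable}. Each hole will keep the type of its occupant as a secret. Seven compatible nodes of a pigeon determine the secrets of its holes, while two nodes say nothing about them.

\subsection{Sharing a secret}

We use the symmetric form of the bivariate secret sharing scheme of Ben-Or, Goldwasser and Wigderson \cite{BGW88}. Let $q\ge11$ be a prime and $\F=\F_q$. Let $\Sym_r$ be the space of polynomials $f(x,y)=f(y,x)$ over $\F$ of degree at most $r$ in each variable. A \emph{share} of degree $r$ at a point $i\in\F\setminus\{0\}$ is a pair $(i,u)$, where $u$ is a univariate polynomial of degree at most $r$. The share of $f$ at $i$ is $(i,f(i,\cdot))$. Two shares $(i,u)$ and $(j,v)$ \emph{agree} if either $i\ne j$ and $u(j)=v(i)$, or $i=j$ and $u=v$. Any two shares of one $f\in\Sym_r$ agree. The following facts are standard, and we prove them for completeness.

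\begin{lemma}\label{lem:share}
Let $r\in\{2,5\}$ and $i,j\in\F\setminus\{0\}$, possibly equal.
\begin{itemize}
\item[(i)] Pairwise agreeing shares of degree $r$, among which at least $r+1$ distinct points occur, are all shares of a unique $f\in\Sym_r$.
\item[(ii)] If $f$ is uniform in $\Sym_r$ subject to $f(0,0)=\sigma$, then the joint law of its shares at $i$ and $j$ does not depend on $\sigma$.
\item[(iii)] If $\deg g\le r$ and $f$ is uniform in $\Sym_r$ subject to $f(x,0)=g(x)$, then the joint law of its shares at $i$ and $j$ depends on $g$ only through $g(i)$ and $g(j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take shares $(l,u_l)$ at a set $I$ of $r+1$ distinct points. There is a unique $f$ of degree at most $r$ in each variable with $f(l,\cdot)=u_l$ for $l\in I$. The polynomial $f(x,y)-f(y,x)$ vanishes on $I\times I$, so it is zero. A further share $(l',v)$ with $l'\notin I$ satisfies $v(l)=u_l(l')=f(l',l)$ for all $l\in I$. Hence $v=f(l',\cdot)$.

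(ii) Let $\pi(x)=(1-x/i)(1-x/j)$. Adding a multiple of $\pi(x)\pi(y)$ to $f$ shifts $f(0,0)$ by any desired amount and preserves both shares.

(iii) The condition on $f$ can be met, for instance by $g(x)+g(y)-g(0)$. Suppose that $\Delta=g'-g$ vanishes at $i$ and $j$. Adding $\Delta(x)\pi(y)+\pi(x)\Delta(y)-\Delta(0)\pi(x)\pi(y)$ is then a bijection from the polynomials with $f(x,0)=g(x)$ to those with $f(x,0)=g'(x)$, and it preserves both shares.
\end{proof}

\subsection{The graph and its two bounds}

Apply Lemma \ref{lem:exp} with $J=q$ and $D=3$, so that $N=576qk$. There are $qN$ pigeons and $3N$ holes. We regard the type $\tau_T$ of a pigeon $T$ as an element of $\F$.

A node of $G$ consists of a pigeon $T$, a point $i\ne0$, a share $(i,u_F)$ of degree $2$ for each hole $F\in T$, and a share $(i,v)$ of degree $5$ for $T$ itself, subject to
\begin{equation}\label{node}
i\,v(0)=\prod_{F\in T}\big(u_F(0)-\tau_T\big).
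\end{equation}
Two nodes are adjacent if they carry disagreeing shares for the same hole or for the same pigeon. Thus $G$ is a conflict graph in the sense of \cite{FGLSS96}, whose nodes are views of parties in a secure computation, as in \cite{IKOS07}. The nodes with a given pair $(T,i)$ form a clique of size $q^{14}$. So each pigeon has fewer than $q^{15}$ nodes, and $G$ has at most $576q^{17}k$ nodes.

\begin{lemma}\label{lem:stable-esh}
We have $\esh^{(k)}(G)\ge(q-1)qN$.
\end{lemma}

\begin{proof}
Let $\TT$ be a set of at most $k$ pigeons. By Lemma \ref{lem:exp}, we can choose secrets $\sigma_F\in\F$ so that every $T\in\TT$ has a hole $F$ with $\sigma_F=\tau_T$. Draw independent uniform polynomials $f_F\in\Sym_2$ with $f_F(0,0)=\sigma_F$, and write $f$ for their collection. For $T\in\TT$,
\[
g_T(x)=\frac1x\prod_{F\in T}\big(f_F(x,0)-\tau_T\big)
\]
is a polynomial of degree at most $5$. Given $f$, draw independent uniform $h_T\in\Sym_5$ with $h_T(x,0)=g_T(x)$. In each clique $(T,i)$ with $T\in\TT$, select the node formed by the shares at $i$ of $h_T$ and of the $f_F$, $F\in T$. These shares satisfy \eqref{node}, and the selected nodes form a stable set.

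Consider two cliques $(T,i)$ and $(T',j)$ with $T,T'\in\TT$. By Lemma \ref{lem:share}(ii), the law of the shares of $f$ at $i$ and $j$ does not depend on the secrets. These shares determine the values of $g_T$ and $g_{T'}$ at $i$ and $j$. By Lemma \ref{lem:share}(iii), they therefore determine the conditional law, given $f$, of the two selected nodes. So the probability $X_{ab}$ that two nodes $a,b$ are both selected is the same for all admissible secrets and all sets $\TT$ containing their pigeons. The matrix $X$ satisfies the constraints on all sets of at most $k$ nodes. Its trace is $(q-1)qN$, the number of cliques $(T,i)$.

It remains to check the semidefinite constraint. Let $a$ be a node of the clique $(T,i)$, and let $\phi_a(f)$ be the conditional probability that $a$ is selected. This is zero unless the shares at $i$ of the $f_F$, $F\in T$, are those carried by $a$. In that case, by Lemma \ref{lem:share}(iii), it is a constant depending only on $a$. This rule defines $\phi_a(f)$ for arbitrary secrets. By Lemma \ref{lem:share}(ii), neither the vector $\E\phi$ nor the matrix $\Phi=\E\,\phi\phi^\top$ depends on the secrets. In particular, $\E\phi=\diag(X)$, and hence $\Phi\succeq\diag(X)\diag(X)^\top$.

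If $a$ and $b$ belong to different pigeons, then $X_{ab}=\Phi_{ab}$ by conditional independence. So $X-\Phi$ is block diagonal, with one block for each pigeon $T$. Computing this block with $\TT=\{T\}$ shows that it is the expectation of a conditional covariance matrix. Therefore $X\succeq\Phi$.
\end{proof}

\begin{lemma}\label{lem:stable-han}
If $t\ge3q^{17}$, then $\han^{(t)}(G)\le9qN$.
\end{lemma}

\begin{proof}
Order the nodes, and let $N^-(a)$ be the set of neighbours of $a$ that precede it. For $x\in\{0,1\}^V$, put $y_a=x_a\prod_{b\in N^-(a)}(1-x_b)$. Then $y$ is the characteristic vector of a stable set. Let $y(T)\le q-1$ be the number of its nodes that belong to the pigeon $T$.

Suppose $y(T)\ge7$. These nodes have distinct points. By Lemma \ref{lem:share}(i), their shares come from unique polynomials $f^T_F\in\Sym_2$, $F\in T$, and $h\in\Sym_5$. By \eqref{node}, the polynomial
\[
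\xi\,h(\xi,0)-\prod_{F\in T}\big(f^T_F(\xi,0)-\tau_T\big)
\]
in $\xi$ has at least seven roots. Its degree is at most six, so it is zero. Setting $\xi=0$ shows that $f^T_F(0,0)=\tau_T$ for some $F\in T$.

Let $o_{TF}=1$ if $y(T)\ge7$ and $f^T_F(0,0)=\tau_T$, and let $o_{TF}=0$ otherwise. If two pigeons $T,T'$ contain $F$ and $y(T),y(T')\ge7$, then all their shares for $F$ agree, so $f^T_F=f^{T'}_F$. Since their types differ, $\sum_{T\ni F}o_{TF}\le1$. Thus every bracket in the identity
\[
9qN-p_G=\sum_a\Big(y_a-x_a+\sum_{b\in N^-(a)}x_ax_b\Big)
+\sum_T\Big(6+q\sum_{F\in T}o_{TF}-y(T)\Big)
+q\sum_F\Big(1-\sum_{T\ni F}o_{TF}\Big)
\]
is a nonnegative function of $x$. The values $y_a$ on one pigeon depend on the nodes of at most $3q$ pigeons. Each bracket therefore depends on the nodes of at most $3q^2$ pigeons, that is, on at most $3q^{17}$ variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
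By Bertrand's postulate, choose a prime $q$ between $\frac12(t/576)^{1/17}$ and $(t/576)^{1/17}$. Then $G$ has at most $kt$ nodes. By Lemmas \ref{lem:stable-esh} and \ref{lem:stable-han}, the ratio of the two bounds is at least $(q-1)/9$. This exceeds $t^{1/17}/30$ for large $t$, since $576^{1/17}<1.5$.
\end{proof}

\section{The two hierarchies for the maximum cut problem}

\subsection{The Handelman bound of order five}

Apply Lemma \ref{lem:exp} with $J=4$ and $D=3$, so that $N=2304k$. There are $4N$ pigeons and $3N$ holes. Consider the following $11N$ equations in $0/1$ variables, where $T$ ranges over the pigeons and $F$ over the holes:
\begin{equation}\label{system}
u_T+\sum_{F\in T}x_{TF}=1,\qquad f_F+\sum_{T\ni F}x_{TF}=1,\qquad o+u_T+y_T=1 .
\end{equation}
They say that $x$ is a matching, which must place every pigeon if the switch $o$ equals $1$. Adding all equations of the last two families and subtracting those of the first gives
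\begin{equation}\label{count}
4No+\sum_Ff_F+\sum_Ty_T=3N,
\end{equation}
so $o=0$ in every $0/1$ solution. We denote a generic variable by $a$, and we identify an equation with the set $C$ of its variables. Let $\xi^*$ be the solution with all $u_T=f_F=1$ and all other variables $0$. Let $\bar\xi$ be the fractional solution with $x_{TF}=f_F=o=\frac15$ and $u_T=y_T=\frac25$.

\begin{lemma}\label{lem:switch}
Any set of at most $k$ equations of \eqref{system} has a random $0/1$ solution $\xi$ with $\E\xi_a=\bar\xi_a$ for all variables $a$ occurring in these equations.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exp}, some matching $M_0$ places all pigeons whose third equation is in the set. The remaining pairs $(T,F)$ with $F\in T$ form a bipartite graph of maximum degree at most $4$. By K\H{o}nig's theorem, it splits into matchings $M_1,\dots,M_4$. Pick $i\in\{0,\dots,4\}$ uniformly, let $x$ be the characteristic vector of $M_i$, and let $o=1$ exactly when $i=0$. Solve \eqref{system} for the other variables. Those that occur in the given equations are $0/1$ valued. The means of $x$ and $o$ are as required, and the others follow by linearity.
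\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:five}]
The cases $t\le4$ follow from \eqref{dual} and Proposition \ref{prop:four}. The failure for $t\ge5$ follows from the second claim with $k=t$. We prove that claim first for integer weights.

Take one node $p=(C,\sigma)$ for each equation $C$ and each $\sigma\in\{\pm1\}^C$. There are $192N$ nodes. With orthonormal vectors $e_a$, define
\[
v_p=\sum_{a\in C}\sigma_a\sqrt{\bar\xi_a}\,e_a,\qquad z^*_p=\sum_{a\in C}\sigma_a\xi^*_a\in\{\pm1\}.
\]
Let $Y$ be the Gram matrix of the unit vectors $v_p$. Given at most $k$ nodes, take $\xi$ from Lemma \ref{lem:switch} for their equations, and independent uniform signs $s_a$. Then $z_p=\sum_{a\in C}\sigma_as_a\xi_a$ is $\pm1$ valued and $\E z_pz_q=\langle v_p,v_q\rangle$. Hence $Y\in P^{(k)}$.

Write $\delta_{pq}=(1-z_pz_q)/2$. We evaluate an affine combination of these functions at $Y$ by replacing $z_pz_q$ with $Y_{pq}$. A \emph{slack} is one of the nonnegative functions
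\[
\delta_{pq}+\delta_{qr}-\delta_{pr}=\tfrac12(z_q-z_p)(z_q-z_r)\qquad\text{or}\qquad1-\delta_{pq}.
\]
It is \emph{tight} if it vanishes both at $Y$ and at $z^*$. An \emph{$a$-pair} is a pair $(p,p')$ of nodes of one equation whose signs differ only at $a$, with $p$ having the sign $+1$. Fix one $a$-pair for each $a$, and let $d_a=\delta_{pp'}$. This function has the value $\bar\xi_a$ at $Y$ and $\xi^*_a$ at $z^*$. We claim that, for each equation $C$,
\begin{equation}\label{slacks}
2\Big(\sum_{a\in C}d_a-1\Big)\text{ is a signed sum of at most $30$ tight slacks, with repetitions allowed.}
\end{equation}

First let $(p,p')$ and $(q,q')$ be two $a$-pairs. The vector $v_p-v_{p'}=v_q-v_{q'}$ is parallel to $e_a$, while $v_p-v_q=v_{p'}-v_{q'}$ is orthogonal to it. If $\xi^*_a=0$, then $z^*_p=z^*_{p'}$ and $z^*_q=z^*_{q'}$. If $\xi^*_a=1$, then $z^*_p=z^*_q$ and $z^*_{p'}=z^*_{q'}$. So the four slacks in the following identity are tight:
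\begin{align*}
2(\delta_{pp'}-\delta_{qq'})={}&(\delta_{pp'}+\delta_{pq}-\delta_{p'q})+(\delta_{pp'}+\delta_{p'q'}-\delta_{pq'})\\
&-(\delta_{qq'}+\delta_{pq}-\delta_{pq'})-(\delta_{qq'}+\delta_{p'q'}-\delta_{p'q}).
\end{align*}
Next let $C=\{a_1,\dots,a_l\}$, where $l\le5$. For $0\le i\le l$, let $p_i$ be the node of $C$ with sign $-1$ exactly at $a_1,\dots,a_i$. Then $(p_{i-1},p_i)$ is an $a_i$-pair, and
\[
\sum_{i=1}^l\delta_{p_{i-1}p_i}-1=\sum_{i=2}^l\big(\delta_{p_0p_{i-1}}+\delta_{p_{i-1}p_i}-\delta_{p_0p_i}\big)-(1-\delta_{p_0p_l}).
\]
These $l$ slacks are tight, because for $i<j$ the value of $\delta_{p_ip_j}$ at $Y$, or at $z^*$, is the sum of $\bar\xi$, or of $\xi^*$, over $a_{i+1},\dots,a_j$. The two identities give \eqref{slacks} with at most $2l+4l$ slacks.

Combining \eqref{slacks} over all equations as in \eqref{count}, we obtain tight slacks $\tau_1,\dots,\tau_R$, with $R\le330N$, and signs $\epsilon_i$ such that
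\[
2\Big(4Nd_o+\sum_Fd_{f_F}+\sum_Td_{y_T}-3N\Big)=\sum_{i=1}^R\epsilon_i\tau_i .
\]
Multiply by $d_o$ and use $d_o^2=d_o$ on the hypercube. This gives
\[
g:=\sum_i\tau_i-2Nd_o=\sum_i(1-\epsilon_id_o)\tau_i+2d_o\Big(\sum_Fd_{f_F}+\sum_Td_{y_T}\Big)\in H_5 .
\]
The quadratic function $g$ vanishes at $z^*$ and has the value $-2N/5$ at $Y$. It has the form $\kappa-c_{w'}$, for integer weights $w'$ whose absolute values have a sum $\Lambda\le3R+2N\le992N$. Therefore
\[
\han^{(5)}(w')=\mc(w')=\kappa\qquad\text{and}\qquad\esh^{(k)}(w')\ge\kappa+2N/5 .
\]

Finally, replace each pair $pq$ by $|w'_{pq}|$ internally disjoint paths of unit weight edges. The paths have three edges if $w'_{pq}>0$ and two edges if $w'_{pq}<0$. Let $w$ be the resulting $0/1$ weights. The number of cut edges on such a path is at most $2+\delta_{pq}$ in the first case and $2-\delta_{pq}$ in the second. These inequalities involve at most four nodes, so $\kappa+2\Lambda-c_w\in H_5$. They become equalities when the signs of the inner nodes alternate, starting from $-z_p$. Extend $z^*$, the vectors $v_p$ and the local distributions in this way. We obtain
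\[
\han^{(5)}(w)=\mc(w)=\kappa+2\Lambda\qquad\text{and}\qquad\esh^{(k)}(w)\ge\mc(w)+2N/5 .
\]
The graph has at most $3\Lambda\le2976N$ edges, so $2N/5\ge10^{-4}\mc(w)$. It has at most $192N+2\Lambda\le10^7k$ nodes. It has an edge, since its two bounds differ.
\end{proof}

\subsection{Mutually unbiased Hadamard matrices}\label{sec:mub}

Theorems \ref{thm:psd} and \ref{thm:gain} rest on one construction. Each pigeon asks to see a column of a Hadamard matrix on its holes. Pigeons of different types make nearly orthogonal requests, yet all requests have the same second moments. The combination of expansion and pairwise independence comes from \cite{BGMT12}, where it is used to build consistent distributions. Here we use it to build distributions that cannot be made consistent.

Let $J\ge2$ be a power of two, and put
\[
d=J^2,\qquad D=J^4,\qquad Q=dD=J^6 .
\]
As $d$ is a power of four, $\R^d$ has $d/2+1$ mutually unbiased orthonormal bases \cite{CS73}. Taking one of them as the standard basis, we get Hadamard matrices $B_1,\dots,B_J$ of order $d$ such that all entries of $B_i^\top B_j$ equal $\pm J$ for $i\ne j$. Let $H$ be a Hadamard matrix of order $D$. Then $W_j=H\otimes B_j$ is a Hadamard matrix of order $Q$.

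Apply Lemma \ref{lem:exp}, so that $N=64J^9k$, and order the holes of each pigeon. Give each hole $d$ coordinates. A vector $x\in\R^{NQ}$ then has restrictions $x_F\in\R^d$ to the holes and $x_T\in\R^Q$ to the pigeons. For a pigeon $T$ of type $j$, let $W_T$ be the $NQ\times Q$ matrix that equals $W_j$ on the rows of $T$ and is zero elsewhere. For $s\in\{\pm1\}^Q$, define
\[
\hat x_T=W_T^\top x/Q,\qquad \ell_{T,s}=W_Ts/Q .
\]
Then $\|\ell_{T,s}\|=1$, $\langle\ell_{T,s},x\rangle=\langle s,\hat x_T\rangle$, and $x=\frac1J\sum_TW_T\hat x_T$.

Let $0<\eta\le1$. Call $s$ \emph{flat} if $\|W_js\|_\infty\le\eta D/4$ for all $j$. For uniform $s$, Hoeffding's inequality gives
\begin{equation}\label{flat}
\Pr(s\text{ is not flat})\le2J^7\exp(-\eta^2J^2/32).
\end{equation}
The next two lemmas provide the local distributions and the Handelman certificate, respectively.

\begin{lemma}\label{lem:local}
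For any set $\TT$ of at most $k$ pigeons there is a random $x\in\{\pm1\}^{NQ}$ with $\E\,xx^\top=I$ such that, always, $|\langle\ell_{T,s},x\rangle|\le1+\eta$ for all $T\in\TT$ and all flat $s$.
\end{lemma}

\begin{proof}
Each $T\in\TT$ independently draws a vector $c_T$, which is a uniform column of $W_T$ times a uniform sign. Let $x$ agree with $c_T$ on the $D-2$ holes given to $T$ by Lemma \ref{lem:exp}. Fill all remaining coordinates with independent uniform signs. On $T$, the coordinates of $c_T$ have mean zero and are uncorrelated, so $\E\,xx^\top=I$.

We have $\langle\ell_{T,s},c_T\rangle=\pm1$. On $T$, the vectors $x$ and $c_T$ differ in at most $2d$ coordinates, each time by $2$. If $s$ is flat, the entries of $\ell_{T,s}$ are at most $\eta/(4d)$ in absolute value. The bound follows.
\end{proof}

\begin{lemma}\label{lem:global}
Let $a_T,b_T\in\R^Q$ for each pigeon $T$, and let $x=\frac1J\sum_TW_T(a_T+b_T)$. Then
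\[
\frac1{JN}\sum_T\Big(\frac4{\eta J}\|a_T\|_1^2+(1+\eta)\|b_T\|^2\Big)-\frac{\|x\|^2}{NQ}
\]
is a sum of nonnegative terms, one for each hole $F$. The term of $F$ depends only on the vectors $a_T,b_T$ with $T\ni F$.
\end{lemma}

\begin{proof}
Fix $F$. If $T\ni F$ has type $j$, then $(W_Ta_T)_F=B_j\lambda_T$ for a vector $\lambda_T$ with $\|\lambda_T\|_1\le\|a_T\|_1$. The $J$ pigeons containing $F$ have different types. Hence
\[
\Big\|\sum_{T\ni F}(W_Ta_T)_F\Big\|^2\le d\sum_{T\ni F}\|a_T\|_1^2+J\Big(\sum_{T\ni F}\|a_T\|_1\Big)^2\le2d\sum_{T\ni F}\|a_T\|_1^2 .
\]
Using $\|u+v\|^2\le\frac2\eta\|u\|^2+(1+\eta)\|v\|^2$ and convexity, we get
\[
\frac1J\sum_{T\ni F}\Big(\frac{4d}{\eta J}\|a_T\|_1^2+(1+\eta)\|(W_Tb_T)_F\|^2\Big)-\|x_F\|^2\ge0 .
\]
Sum over $F$ and divide by $NQ$. Each pigeon has $D$ holes and $\|W_Tb_T\|^2=Q\|b_T\|^2$, so the sum is the stated expression.
\end{proof}

\subsection{Positive semidefinite Laplacians}

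The following proof splits linear Fourier coefficients into large and small ones, as in \cite{KKMO07,BRS17}. We use this consequence of the Berry--Esseen theorem (see \cite[Chapter 5]{OD14}): there is an absolute constant $C_0$ such that, for a uniform sign vector $s$ and any $b$,
\begin{equation}\label{BE}
\E|\langle s,b\rangle|\le\sqrt{2/\pi}\,\|b\|+C_0\|b\|_\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:psd}]
The nodes are all pairs $(T,s)$ with $s\in\{\pm1\}^Q$. Their number is $kt$, where $t=64J^{10}2^Q$. For a real vector $z$ indexed by the nodes, put
\[
\zeta_T=\E_s[z_{T,s}\,s],\qquad x(z)=\frac1J\sum_TW_T\zeta_T,\qquad z^\top Az=\frac{\|x(z)\|^2}{NQ}.
\]
The symmetric matrix $A$ is positive semidefinite and annihilates the all-ones vector. So $4A=L_w$ for some weights $w$, and $c_w(Y)=\langle A,Y\rangle$ whenever $Y$ has unit diagonal.

Let $z$ be a sign vector. By Bessel's inequality, $\|\zeta_T\|\le1$. Write $\zeta_T=a_T+b_T$, where $a_T$ keeps the entries of absolute value greater than $\eta$. Then $\|a_T\|_1\le1/\eta$. By \eqref{BE},
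\[
\|b_T\|^2=\E_s[z_{T,s}\langle s,b_T\rangle]\le\sqrt{2/\pi}\,\|b_T\|+C_0\eta\le\frac1\pi+\frac{\|b_T\|^2}2+C_0\eta ,
\]
so $\|b_T\|^2\le2/\pi+2C_0\eta$. These inequalities involve the nodes of one pigeon. Each term in Lemma \ref{lem:global} involves at most $J2^Q\le t$ nodes. Hence
\[
\han^{(t)}(w)\le\frac4{\eta^3J}+(1+\eta)\Big(\frac2\pi+2C_0\eta\Big).
\]

For the other bound, let $v_{T,s}=\ell_{T,s}/(1+\eta)$ if $s$ is flat, and $v_{T,s}=0$ otherwise. Let $\Gamma$ be the Gram matrix of these vectors. Apply Lemma \ref{lem:round} to the variables $\langle v_{T,s},x\rangle$, with $x$ from Lemma \ref{lem:local}. As $A\succeq0$, we get
\[
\esh^{(k)}(w)\ge\langle A,\Gamma\rangle=\frac{\langle M,M\rangle}{NQ},\qquad\text{where }M=\frac QJ\sum_T\E_s\big[\ell_{T,s}v_{T,s}^\top\big].
\]
The matrix $M$ has order $NQ$ and trace $NQ\Pr(s\text{ is flat})/(1+\eta)$. By the Cauchy--Schwarz inequality,
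\[
\esh^{(k)}(w)\ge\frac{\Pr(s\text{ is flat})^2}{(1+\eta)^2}.
\]
In view of \eqref{flat}, it suffices to choose first $\eta$ small and then $J$ large, both depending only on $\gamma$.
\end{proof}

\subsection{Nonnegative weights}

For Theorem \ref{thm:gain} we replace the set of all sign vectors by a small sample. Fix $0<\gamma<1$ and let $m$ be a large integer. In Section \ref{sec:mub}, take $\eta=1/m$ and let $J$ be the power of two in $[m^7,2m^7)$.

The next lemma is a variant, with a sharp exponent, of a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann on random polytopes \cite{LPRT05}. It uses Kolmogorov's lower tail bound \cite[Lemma 8.1]{LT91}: there is a constant $C_\gamma$ such that, for a uniform sign vector $s$ and $b\neq0$,
\begin{equation}\label{kolm}
\Pr\big(\langle s,b\rangle>\lambda\|b\|\big)\ge e^{-(1+\gamma)\lambda^2/2}\qquad\text{whenever }C_\gamma\le\lambda\le\frac{\|b\|}{C_\gamma\|b\|_\infty}.
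\end{equation}

\begin{lemma}\label{lem:sample}
For large $m$ there is a nonempty set $\Sigma$ of at most $e^{(1+2\gamma)m/2}$ flat vectors with the following property. Every $\zeta\in\R^Q$ can be written as $a+b$ with
\[
\|a\|_1\le4m^2\beta\quad\text{and}\quad\|b\|^2\le\beta^2/m,\qquad\text{where }\beta=\max_{s\in\Sigma}|\langle s,\zeta\rangle| .
\]
\end{lemma}

\begin{proof}
Given $\zeta$, let $b$ keep its entries of absolute value at most $m^{-2}$, and let $a=\zeta-b$. Call $\zeta$ \emph{large} if $\|\zeta\|>2$ or $\|b\|^2>1/m$. We claim that every large $\zeta$ satisfies
\[
\Pr(\langle s,\zeta\rangle>1)\ge p:=\tfrac12e^{-(1+\gamma)m/2}.
\]
If $\|\zeta\|>2$, the probability is at least $3/32$, by symmetry, the Paley--Zygmund inequality and $\E\langle s,\zeta\rangle^4\le3\|\zeta\|^4$. If $\|b\|^2>1/m$, then $\|b\|/\|b\|_\infty\ge m^{3/2}$, so \eqref{kolm} applies with $\lambda=\sqrt m$, and $\lambda\|b\|>1$. Independently, $\langle s,a\rangle\ge0$ with probability at least $\frac12$. This proves the claim.

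By \eqref{flat}, $s$ fails to be flat with probability at most $p/2$. The number of different sets $\{s:\langle s,\zeta\rangle>1\}$ is at most the number of regions cut out by $2^Q$ hyperplanes in $\R^Q$, hence at most $(2^Q+1)^Q\le e^{Q^2}$. Draw $\lceil4Q^2/p\rceil$ independent sign vectors, and let $\Sigma$ consist of the flat ones. The set belonging to a given large $\zeta$ is missed with probability at most $e^{-2Q^2}$. So some outcome $\Sigma$ meets all these sets. Its size is as stated, since $Q$ is polynomial in $m$.

If $\beta\le1$, then $\zeta$ is not large. Thus $\|b\|^2\le1/m$ and $\|a\|_1\le m^2\|\zeta\|^2\le4m^2$. The case of any $\beta>0$ follows by scaling to $\beta=1$. If $\beta=0$, then no multiple of $\zeta$ is large, so $\zeta=0$.
\end{proof}

We first build a quadratic form in bounded real variables. Let $U$ consist of the $NQ$ coordinates of $x$ and of the pairs $(T,s)$ with $s\in\Sigma$. For $X=(x,(X_{T,s}))\in\R^U$, define $R_T$ and a symmetric matrix $A$ by
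\[
R_T=\sum_{s\in\Sigma}\big(\langle\ell_{T,s},x\rangle-(1+\eta)X_{T,s}\big)^2,\qquad
X^\top AX=\frac{\|x\|^2}{NQ}-\frac3{JN}\sum_TR_T .
\]
As $\|\ell_{T,s}\|_1\le\sqrt Q$, we have
\begin{equation}\label{Anorm}
\|A\|_1\le1+3|\Sigma|(\sqrt Q+2)^2 .
\end{equation}
Let $\Gamma$ be the Gram matrix, indexed by $U$, of the standard basis of $\R^{NQ}$ and the vectors $\ell_{T,s}/(1+\eta)$. Then $\langle A,\Gamma\rangle=1$. By Lemma \ref{lem:local}, $\Gamma$ satisfies the assumption of Lemma \ref{lem:round}.

\begin{lemma}\label{lem:form}
For large $m$ there is a number $\lambda_m=(1+o(1))/m$, depending only on $m$, such that $\lambda_m-X^\top AX$ is a sum of nonnegative functions on $[-1,1]^U$, each depending on at most $J(Q+|\Sigma|)$ variables.
\end{lemma}

\begin{proof}
Split $\hat x_T=a_T+b_T$ as in Lemma \ref{lem:sample}, by a rule depending only on $\hat x_T$, and let $\beta_T=\max_{s\in\Sigma}|\langle\ell_{T,s},x\rangle|$. Since $|X_{T,s}|\le1$, we have $\beta_T\le1+\eta+\sqrt{R_T}$, and so $\beta_T^2\le(1+\eta)^3+2mR_T$. Put $\kappa=1/m+65/m^2$ and $\lambda_m=\kappa(1+\eta)^3$. For $m\ge130$,
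\[
\frac4{\eta J}\|a_T\|_1^2+(1+\eta)\|b_T\|^2\le\kappa\beta_T^2\le\lambda_m+3R_T .
\]
This inequality involves only the $Q+|\Sigma|$ variables of $T$. Average it over $T$ and add the expression of Lemma \ref{lem:global}, each term of which involves $J$ pigeons.
\end{proof}

It remains to turn this form into a cut problem with nonnegative weights.

\begin{proof}[Proof of Theorem \ref{thm:gain}]
We prove the bound with $1+4\gamma$ in place of $1+\gamma$, which is enough. Set
\[
m=\Big\lfloor\frac{2\ln(1/\varepsilon)}{1+3\gamma}\Big\rfloor,\qquad L=\lceil m^2/\varepsilon\rceil .
\]
Then $|\Sigma|\le\varepsilon^{-(1+2\gamma)/(1+3\gamma)}$. Hence
\begin{equation}\label{small}
m^c\,|\Sigma|=o(1/\varepsilon)\quad\text{as }\varepsilon\to0,\text{ for every fixed }c .
\end{equation}
The nodes are the triples $(u,\sigma,i)\in U\times\{\pm1\}\times[L]$. Their number is $2LN(Q+J|\Sigma|)$, which by \eqref{small} is at most $k/\varepsilon^2$ for small $\varepsilon$. Likewise, $2LJ(Q+|\Sigma|)\le t$.

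For a parameter $\theta\ge1$, define a symmetric matrix $K$ by
\begin{equation}\label{K}
Z^\top KZ=\theta\sum_{u<v}|A_{uv}|(Z_u+Z_v)^2+\theta\sum_u|A_{uu}|Z_u^2 .
\end{equation}
Then $K_{uv}\ge|A_{uv}|$ for all $u,v$. For nodes $p=(u,\sigma,i)$ and $p'=(v,\sigma',i')$, possibly equal, put
\[
w_{pp'}=K_{uv}-\sigma\sigma'A_{uv}\ge0 .
\]
The numbers with $p\ne p'$ are our weights. Let $\omega$ be their sum over unordered pairs, and let $\Delta=\sum_pw_{pp}$. We have
\[
2\omega+\Delta=4L^2\|K\|_1\qquad\text{and}\qquad0\le\Delta\le4L\|K\|_1 .
\]
Thus $2\omega\ge(L-1)\Delta$, which gives $\Delta/4\le\omega/L\le\varepsilon\omega/m^2$. For $\theta=1$ we have $\omega\le4L^2\|A\|_1\le L^2/\varepsilon$, by \eqref{Anorm} and \eqref{small}. Also $\omega\ge2L(L-1)\|K\|_1$, which tends to infinity with $\theta$. So we can choose $\theta$ with $L^2=\varepsilon\omega$.

Apply Lemma \ref{lem:round} to the matrix with entries $\sigma\sigma'\Gamma_{uv}$, giving the node $(u,\sigma,i)$ the variable $\sigma X_u$. This yields a matrix $Y\succeq0$ in $P^{(k)}$. The sum of $w_{pp'}\sigma\sigma'\Gamma_{uv}$ over all ordered pairs of nodes is $-4L^2\langle A,\Gamma\rangle=-4L^2$, and its diagonal terms are nonnegative. Therefore
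\[
\esh^{(k)}(w)-\frac\omega2\ge-\frac14\sum_{p\ne p'}w_{pp'}Y_{pp'}\ge L^2=\varepsilon\omega .
\]

For a sign vector $z$, put $X_u=\frac1{2L}\sum_{\sigma,i}\sigma z_{u,\sigma,i}$ and $Z_u=\frac1{2L}\sum_{\sigma,i}z_{u,\sigma,i}$. Then $X\in[-1,1]^U$, and
\[
c_w(z)-\frac\omega2=\frac\Delta4-\frac14\sum_{p,p'}w_{pp'}z_pz_{p'}=\frac\Delta4+L^2\big(X^\top AX-Z^\top KZ\big).
\]
Each $X_u$ and $Z_u$ depends on $2L$ nodes. So $\lambda_m-X^\top AX\in H_t$ by Lemma \ref{lem:form}, and $Z^\top KZ\in H_t$ by \eqref{K}. For small $\varepsilon$ it follows that
\[
\han^{(t)}(w)-\frac\omega2\le\Big(\lambda_m+\frac1{m^2}\Big)\varepsilon\omega\le(1+4\gamma)\frac{\varepsilon\omega}{2\ln(1/\varepsilon)} .
\]
None of the conditions on $\varepsilon$ depends on $k$. Dividing the weights by $\omega$ completes the proof.
\end{proof}

\section{Links to other hierarchies and open questions}

For the stable set problem, the Sherali--Adams and Lasserre bounds of order $t$, as defined in \cite[Section 4.1]{LS14}, are at most $\han^{(t)}(G)$. For the maximum cut problem, $\han^{(t)}(w)$ is itself a Sherali--Adams bound by \eqref{dual}. It is also at least the Lasserre bound of order $t$, since a nonnegative function of $t$ Boolean variables is the square of such a function. Our theorems therefore also separate constant orders of these two hierarchies from linear levels of the exact subgraph hierarchy. In the other direction, $\esh^{(2)}(K_n)=1$ while $\han^{(t)}(K_n)\ge n/t$. So for stable sets each of the two hierarchies studied here can beat the other by an arbitrarily large factor.

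We have not determined two quantities. The first is the optimal exponent in Theorem \ref{thm:stable}, which lies between $1/17$ and $1$. The second is the largest ratio $\esh^{(k)}(w)/\han^{(t)}(w)$ for nonnegative weights. For all $t\ge5$ and $k\ge2$ it lies between $1+10^{-4}$ and the inverse of the Goemans--Williamson constant. Theorems \ref{thm:psd} and \ref{thm:gain} suggest that the upper bound is the limit for large $t$, however large $k$ is. The recently announced proof that the Goemans--Williamson constant is NP-hard to beat \cite{OAI26} may supply the gadgets needed to show this.

\end{document}
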